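\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\E}{\mathop{\bf E{}}\nolimits}
\newcommand{\Av}{\mathop{\rm Av}}
\newcommand{\arb}{\mathop{\rm arb}}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\pE}{\widetilde{\bf E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\textbf{Proof.}}{~~\rule[-1pt]{6pt}{6pt}\bigskip}

\begin{document}

\title{A sharp computational threshold for the static basket arbitrage problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how large a static arbitrage between basket calls must be before it can be found efficiently. For nonnegative assets with unit forward prices, checking each quote separately exposes an arbitrage whenever a riskless profit above $1/2$ per unit of option notional is available. We prove that this is optimal in the worst case: for every $\eps>0$, it is NP-hard to distinguish arbitrage-free quotes from quotes that allow a profit of $1/2-\eps$. Unconditionally, such arbitrages can survive a linear number of levels of the moment hierarchy, and any semidefinite relaxation of polynomial size. The upper and lower price bounds are NP-hard to approximate within $1-\eps$. For at-the-money calls on assets bounded by $L\geq36$, the threshold for polynomial-time algorithms that return an arbitrage is $\frac12(1-L^{-1/2})^2$, up to an error exponentially small in $\sqrt L$, and the first level of the hierarchy attains it. The lower bound in this last result assumes $\mathrm{P}\neq\mathrm{NP}$ and uses the recent Unique Games Theorem.

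\textbf{Keywords}: Static Arbitrage, Basket Options, Semidefinite Programming, Hardness of Approximation.
\end{abstract}

\section{Introduction}

Let $x\in\reals^n_+$ be the prices of $n$ assets at a common maturity, in units where the interest rate is zero and all forward prices equal one. Given quotes $p_1,\ldots,p_m$ for basket calls with weights $w_j$ and strikes $K_j$, the static basket arbitrage problem is to decide whether
\begin{equation}\label{eq:problem}
\begin{array}{ll}
\mbox{maximize/minimize} & \E_\nu(w_0^Tx-K_0)_+\\
\mbox{subject to} & \E_\nu(w_j^Tx-K_j)_+=p_j,\quad j=1,\ldots,m,\\
& \E_\nu x_i=1,\quad i=1,\ldots,n,
\end{array}
\end{equation}
is feasible in the probability measure $\nu$, and if so to compute its two optimal values. All our baskets have nonnegative weights that sum to one.

The exact problem is NP-hard \cite{BP02}. In response, d'Aspremont \cite{dA03} used harmonic analysis on the semigroup of payoffs to build a hierarchy of semidefinite programs. His motivation was a trade-off: gross mispricings should be caught by small programs, and only fine ones should require large programs. Hardness of the exact problem does not rule this out, since it might come entirely from arbitrages too small to cover a bid-ask spread.

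We measure an arbitrage by its riskless profit per unit of option notional. Each call must satisfy the elementary bounds $(1-K_j)_+\leq p_j\leq1$ of \cite{Mer73}, and quotes that satisfy them admit no arbitrage of size greater than $1/2$. Our main result is that, in the worst case, no efficient method improves on this test. For every $\eps>0$, it is NP-hard to distinguish quotes that are fitted exactly by a model from quotes with an arbitrage of size $1/2-\eps$, even for at-the-money calls on baskets whose size depends only on $\eps$ (Theorem~\ref{th:unbounded}). Without any complexity assumption, such arbitrages can pass $\Omega(n)$ levels of the hierarchy (Theorem~\ref{th:hierarchy}) and any system of linear matrix inequalities of polynomial size (Theorem~\ref{th:lmi}). For the price bounds in (\ref{eq:problem}), it is NP-hard to shorten the elementary interval $[0,1]$ by $\eps$ at a given end, even when the true bound lies within $\eps$ of the other end (Theorem~\ref{th:bounds}).

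The hard markets use assets that can become very large with small probability. If the assets are bounded by $L$, semidefinite programming does help. For at-the-money calls and $L\geq36$, the first level of the hierarchy detects every arbitrage larger than
\[
\theta_L=\frac12\left(1-\frac1{\sqrt L}\right)^2
\]
plus an error exponentially small in $\sqrt L$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm that returns an arbitrage can go below $\theta_L$ (Theorem~\ref{th:compact}). The number $2\theta_L$ is the largest width of the range of call prices compatible with a given variance. A similar lower bound holds for out-of-the-money puts when the market also quotes any prescribed, finitely supported vanilla smile (Corollary~\ref{cor:smile}). These two lower bounds use the Unique Games Theorem, announced in the preprint \cite{OAI26}. None of our other results depends on it.

Most work on (\ref{eq:problem}) has been algorithmic. Closed forms and linear programs for special cases appear in \cite{dAEG06,HLW05}, a general linear relaxation in \cite{dAEG06}, moment relaxations in \cite{dA03,dA05,HKK21}, and cutting plane methods with mixed-integer subproblems in \cite{NPX20}. On the negative side, the closest results are the exact hardness theorem of \cite{BP02} and the hardness of testing positivity of a two-layer ReLU network, which is a portfolio of calls (see \cite{FGS24}). Other obstacles to pricing, due to asymmetric information and to compounding, are studied in \cite{ABBG11,BrP14}. We know of no earlier sharp inapproximability result for (\ref{eq:problem}).

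Our tools come from the theory of constraint satisfaction. The baskets in the unbounded case are related to the partition systems of \cite{Fei98}. The new step there is a replication inequality between two books of options that holds at every point of the orthant. The compact case follows the scheme of \cite{KKMO07,MOO10,Rag08}, in which distributions with equal second moments cannot be told apart (see also \cite{AH13}). The semidefinite lower bounds build on \cite{Gri01,Sch08,Tul09,LRS15}.

Section two defines the size of an arbitrage and then treats the compact and unbounded cases, which can be read independently. Section three derives the consequences of the unbounded construction for semidefinite relaxations, price bounds and static hedges.

\section{Static arbitrage constraints}

\subsection{Market structure}

The state space is $X=[0,L]^n$ with $L>1$ rational, or $X=\reals^n_+$, in which case we set $L=\infty$. We write $c_j(x)=(w_j^Tx-K_j)_+$ for the calls and $\bar c_j(x)=(K_j-w_j^Tx)_+$ for the puts, with $0\leq K_j\leq L$. An option is \emph{at the money} if $K_j=1$. A \emph{$k$-basket} is an average of $k$ assets, repetitions allowed.

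A \emph{model} is a probability measure on $X$ under which every asset has mean one. Let $Q\subset\reals^m$ be the closure of the convex set of price vectors $\E_\nu c(x)$ of all models. For a book $\lambda\in\reals^m$, let $H(\lambda)=\max_{p\in Q}\lambda^Tp$. By the usual duality, this is the cost of super-replicating $\lambda^Tc(x)$ with cash and forwards.

\begin{definition}
An arbitrage for the quotes $p$ is a book $\lambda$ with $\lambda^Tp>H(\lambda)$. The size of the best arbitrage is
\[
\arb(p)=\max_{\|\lambda\|_1\leq1}\left(\lambda^Tp-H(\lambda)\right)=\min_{p'\in Q}\|p-p'\|_\infty .
\]
A detector is an algorithm which, given a market with rational data, either returns an arbitrage or gives up. It has threshold $\theta$ if it never gives up when $\arb(p)>\theta$.
\end{definition}

Thus $\arb(p)$ is also the smallest half-spread on the options that removes all arbitrage.

\begin{lemma}\label{lem:elementary}
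Every $p\in Q$ satisfies $(1-K_j)_+\leq p_j\leq1-K_j/L$ for all $j$. Conversely, quotes within these bounds have $\arb(p)\leq\frac12(1-1/L)$. Checking the bounds is therefore a detector with this threshold.
\end{lemma}
\begin{proof}
The bounds follow from convexity of the payoff. The model in which all assets equal one attains all the lower bounds. The model in which all assets equal $L$ with probability $1/L$, and vanish otherwise, attains all the upper bounds (take a limit if $L=\infty$). An equal mixture prices each option at the midpoint of its interval, whose length is at most $1-1/L$.
\end{proof}

\subsection{Moment conditions and projection games}

Consider the semigroup of functions on $X$ generated by the $x_i$, the $c_j$, the $\bar c_j$ and, in the compact case, the $L-x_i$. Let $\mathcal A_d$ be the span of the products of at most $d$ generators.

\begin{definition}
The quotes $p$ pass level $N$ if there is a linear form $\Lambda$ on $\mathcal A_{2N}$ with $\Lambda(1)=\Lambda(x_i)=1$ and $\Lambda(c_j)=p_j$, such that $\Lambda(sr^2)\geq0$ whenever $s$ is a product of $d\geq0$ generators, $r\in\mathcal A_{d'}$ and $d+2d'\leq2N$.
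\end{definition}

This is the hierarchy of \cite{dA03}, strengthened by splitting straddles into calls and puts and by allowing products as multipliers. Two further constraints used there are discussed after Theorem~\ref{th:hierarchy}.

A \emph{projection game} consists of a bipartite multigraph on $U\cup V$, alphabets $\Sigma_U,\Sigma_V$, and a map $\pi_e:\Sigma_U\to\Sigma_V$ for each edge. A labeling $(a_u),(b_v)$ satisfies $e=(u,v)$ if $\pi_e(a_u)=b_v$. The \emph{value} is the largest fraction of edges that one labeling satisfies. A random $v$ always means the endpoint in $V$ of a uniformly random edge. We use the following results.

\begin{enumerate}
\item[(F1)] For some $\eps_1>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring has an $\eps_1$ fraction of monochromatic edges \cite{Pet94}. The value of the parallel powers of a game tends to zero, uniformly over games with given alphabets and value at most $1-\eps_1/2$ \cite{Raz98}.
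\item[(F2)] For every $\delta>0$ there is $R$ such that it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$, for games with $\Sigma_U=\Sigma_V=[R]$ and bijective maps. This is the conjecture of \cite{Kho02}, proved in \cite[Theorem 1.1]{OAI26}.
\item[(F3)] Let $\mu$ be a law on a finite set and $0<\rho<1$. Let $T_\rho$ be the operator on $L^2(\mu^I)$ that resamples each coordinate independently with probability $1-\rho$. There is $\tau\in(0,1]$, independent of $I$, with $\|T_\rho f\|_{2+\tau}\leq\|f\|_2$ for all $f$ \cite[Chapter 10]{OD14}.
\item[(F4)] Emptiness of a polytope whose vertices are rational with polynomial encoding length can be decided in polynomial time from a separation oracle \cite[Theorem 6.4.1]{GLS88}.
\end{enumerate}

\subsection{The compact case}

Here $L<\infty$. We first show that level one confines each at-the-money quote to the classical range determined by a variance (see \cite{Lo87} for the upper bound).

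\begin{lemma}\label{lem:levelone}
If at-the-money quotes $p$ pass level one, there is a matrix $C\succeq0$ with $C_{ii}\leq L-1$ such that, with $\sigma_j^2=w_j^TCw_j$,
\begin{equation}\label{eq:sdp}
\frac{\sigma_j^2}{L}\leq p_j\leq\frac{(t-1)^2+\sigma_j^2}{t^2}\qquad\mbox{for all $j$ and all }t\geq2.
\end{equation}
\end{lemma}
\begin{proof}
Put $C_{ii'}=\Lambda((x_i-1)(x_{i'}-1))$. Then $C\succeq0$, and $\Lambda(x_i(L-x_i))\geq0$ bounds the diagonal. Let $y=w_j^Tx$, with call $c$ and put $\bar c$, so that $\Lambda(c)=\Lambda(\bar c)=p_j$. Considering $y\geq1$ and $y<1$ separately gives
\begin{align*}
Lc-y(y-1)&=(L-y)c+y\bar c,\\
(t-y)^2-t^2\bar c&=\left(t-1-c-(t-1)\bar c\right)^2+t(t-2)\,y\bar c .
\end{align*}
The form $\Lambda$ is nonnegative on both right-hand sides, which gives (\ref{eq:sdp}).
\end{proof}

The next model uses truncated Gaussian variables, as in \cite{CW04}. We choose its parameters so that the price, as a function of $\sigma_j$, is tangent to both bounds in (\ref{eq:sdp}) after a shift by $\theta_L$.

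\begin{proposition}\label{prop:rounding}
Let $L\geq36$. At-the-money quotes for which there is a matrix $C$ as in Lemma~\ref{lem:levelone} have $\arb(p)\leq\theta_L+2e^{-\sqrt L/202}$.
\end{proposition}
\begin{proof}
Let $\tau^2=\sqrt L-1$ with $\tau>0$, so that $L=(1+\tau^2)^2$ and $2\theta_L=\tau^4/L$. Define
\[
\phi(\sigma)=\theta_L+\frac{2\tau\sigma-\tau^2}{L}.
\]
We claim that $|p_j-\phi(\sigma_j)|\leq\theta_L$, and drop the index $j$. The lower bound in (\ref{eq:sdp}) gives $\phi(\sigma)-p\leq\theta_L-(\sigma-\tau)^2/L$. For the other direction, note that $\phi(\sigma)+\theta_L=(\tau^4-\tau^2+2\tau\sigma)/L$. If $\sigma\leq1$, then $t=2$ gives $p\leq1/2$, while $(\tau^4-\tau^2)/L\geq20/36$. If $\sigma\geq1$, then $t=1+\sigma^2$ gives $p\leq\sigma^2/(1+\sigma^2)$, and the claim follows from
\[
(1+\sigma^2)(\tau^4-\tau^2+2\tau\sigma)-L\sigma^2=(\sigma-\tau)^2(2\tau\sigma+\tau^2-1)\geq0.
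\]

It remains to find a model with prices close to $\phi(\sigma_j)$. Let $g$ be a centered Gaussian vector with covariance $32\pi\tau^2L^{-2}C$, and let $\hat g_i$ be the projection of $g_i$ on $[-1,1]$. We mix three models. With probability $1/2$, set $x_i=1+\hat g_i$. With probability $(\sqrt L-3)/(2\sqrt L+2)\leq1/2$, use the two-point model of Lemma~\ref{lem:elementary}. Otherwise set all assets to one.

The second model contributes $\theta_L-\tau^2/L$ to each price. With $g$ in place of $\hat g$, the first would contribute $\frac12\E(w_j^Tg)_+=2\tau\sigma_j/L$. Since $g_i$ has variance at most $32\pi/\sqrt L$, the truncation changes this by at most
\[
\max_i\tfrac12\E|g_i-\hat g_i|=\max_i\E(g_i-1)_+\leq4L^{-1/4}e^{-\sqrt L/(64\pi)}\leq2e^{-\sqrt L/202}.
\]
\end{proof}

We turn to lower bounds. Let $\mu$ be a rational law with mean one whose support is a finite set $\Omega$ of rationals in $[0,L]$. For a probability vector $y$ on $\Omega$, let $\bar y$ be its mean. A \emph{factor law} is a finitely supported rational law on such vectors with $\E y=\mu$. One should think of assets drawn independently from a common random law $y$, so that a large basket is worth $\bar y$. Two factor laws $\alpha,\beta$ \emph{match} if $\E_\alpha yy^T=\E_\beta yy^T$.

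\begin{proposition}\label{prop:matching}
Let $\alpha,\beta$ match, let $K\geq0$ be rational, and suppose that
\[
\gamma=\E_\alpha(\bar y-K)_+-\E_\beta(\bar y-K)_+>0.
\]
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time detector has a threshold $\theta<\gamma/2$ on markets of calls with strike $K$. The same holds for markets that also quote, on every asset, the vanilla calls with strikes in $\Omega$ at the prices given by $\mu$.
\end{proposition}
\begin{proof}
Fix a rational $\eta\in(0,1)$ with $\gamma/2-(3L+2)\eta>\theta$. Fix an integer $S\geq|\Omega|/\eta^2$ such that $S\mu$ is integral. Take a game as in (F2), where $\delta\leq\eta$ will be chosen below. Let $I=[R]\times[S]$, and let each $\pi_e$ act on the first factor.

\emph{The market.} There is one asset $x_u(z)$ for each $u\in U$ and $z\in\Omega^I$. For $e=(u,v)$ put $x_e(z)=x_u(z\circ\pi_e)$, and let $f_v$ be the average of $x_e$ over the edges at $v$. For a family $y=(y_r)_{r\in I}$ of probability vectors on $\Omega$, define the basket
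\[
B_{v,y}=\E_{z\sim y}\,(T_{1-\eta}f_v)(z),
\]
where the $z_r$ are independent with laws $y_r$. We list the calls on $B_{v,y}$ for all $v$ and all $y$ in the support of $\alpha^I$, and then of $\beta^I$. Let $\lambda$ be the book
\[
\lambda^Tc(x)=\tfrac12\E_v\left[\E_{y\sim\alpha^I}(B_{v,y}-K)_+-\E_{y\sim\beta^I}(B_{v,y}-K)_+\right],
\]
so that $\|\lambda\|_1=1$. If each $y_r$ is drawn independently from either $\alpha$ or $\beta$, then $z$ has law $\mu^I$.

\emph{Games of large value.} Take a labeling of value at least $1-\delta$, and draw $s$ uniformly from $[S]$. First set $x_u(z)=z(a_u,s)$. Then $B_{v,y}$ differs from $\bar y_{(b_v,s)}$ by at most $L(\eta+\delta_v)$, where $\delta_v$ is the fraction of violated edges at $v$. Now, before reading its entry $s$, change as few entries of the row $z(a_u,\cdot)$ as possible so that its empirical law is exactly $\mu$. For $z\sim\mu^I$, the expected fraction of changed entries is at most $\sqrt{|\Omega|/S}\leq\eta$. We obtain a model with $S$ equally likely states, in which every asset has law $\mu$, and whose prices satisfy
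\begin{equation}\label{eq:complete}
\lambda^Tp\geq\gamma/2-3L\eta .
\end{equation}

\emph{Games of small value.} Suppose the value is at most $\delta$. We show that $\lambda^Tc(x)\leq2\eta$ for all $x\in X$. Let $\rho=\sqrt{1-\eta}$ and take $\tau$ from (F3). Let $D_rf$ be $f$ minus its average over coordinate $r$, and put $J_r(f)=\|D_rT_\rho f\|_2^2$. If $0\leq f\leq L$, the orthogonal decomposition of $f$ by degree gives
\[
J_r(f)\leq L^2,\qquad\sum_rJ_r(f)\leq L^2\max_{d\geq1}d(1-\eta)^d\leq L^2/\eta .
\]
Choose a smooth $\varphi$ within $\eta$ of the call payoff, with bounded second and third derivatives. Its second order Taylor remainder at an increment $h$ is at most $C_0|h|^{2+\tau}$, where $C_0$ depends only on $\eta$.

Fix $v$, and switch the law of the $y_r$ from $\alpha$ to $\beta$, one index at a time. At step $r$, write $B_{v,y}=B'+B''$ with $B''=\E_{z\sim y}(D_rT_{1-\eta}f_v)(z)$. Then $B'$ does not depend on $y_r$, and $B''$ is linear in $y_r$. Since $\alpha$ and $\beta$ match, the Taylor polynomial of $\varphi$ at $B'$ has the same expectation before and after the switch. By Jensen's inequality and (F3),
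\[
\E|B''|^{2+\tau}\leq\|T_\rho D_rT_\rho f_v\|_{2+\tau}^{2+\tau}\leq J_r(f_v)^{1+\tau/2}.
\]
The total change in $\E\varphi(B_{v,y})$ is thus at most $2C_0(L^2/\eta)\max_rJ_r(f_v)^{\tau/2}$. This is at most $\eta$ if all $J_r(f_v)\leq\kappa$, for some $\kappa>0$ independent of $R$ and $\delta$.

Call $v$ bad if $J_{r_v}(f_v)>\kappa$ for some index $r_v$. By convexity of $J_{r_v}$, a fraction at least $\kappa/(2L^2)$ of the edges $e=(u,v)$ at a bad $v$ satisfy $J_{\pi_e^{-1}(r_v)}(x_u)\geq\kappa/2$. Each $u$ has at most $2L^2/(\eta\kappa)$ indices $r$ with $J_r(x_u)\geq\kappa/2$. Label $u$ by the first component of a random such index, and a bad $v$ by the first component of $r_v$. This shows that
\[
\Pr(v\mbox{ is bad})\cdot\frac{\eta\kappa^2}{4L^4}\leq\delta .
\]
Choose $\delta$ so that $\Pr(v\mbox{ is bad})\leq\eta/L$. A good $v$ contributes at most $3\eta$ to the bracket defining $\lambda$, and a bad one at most $L$. Hence $\lambda^Tc(x)\leq2\eta$.

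\emph{The reduction.} Let $P\subset Q$ be the convex hull of the price vectors built above from all labelings of value at least $1-\delta$. It is empty exactly when the game has small value, and its vertices have polynomial encoding length. We run the algorithm of (F4) on $P$. If a query $p$ violates (\ref{eq:complete}), then $-\lambda$ separates it from $P$. Otherwise we pass $p$ to the detector. Any arbitrage it returns separates $p$ from $P$. If it gives up, the game has large value, because in the other case $\arb(p)\geq\gamma/2-3L\eta-2\eta>\theta$. In all cases we decide the gap problem of (F2) in polynomial time.

If vanilla calls are quoted, all the models defining $P$ fit them exactly. We can then drop the vanilla positions from a returned arbitrage and argue in the same way.
\end{proof}

\begin{theorem}\label{th:compact}
Consider markets of at-the-money calls on $[0,L]^n$, and let $\theta_L=\frac12(1-L^{-1/2})^2$.
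\begin{enumerate}
\item[(i)] If $L\geq36$, all quotes that pass level one have $\arb(p)\leq\theta_L+2e^{-\sqrt L/202}$. For every $\eps>0$, there is a polynomial-time detector whose threshold is this bound plus $\eps$.
\item[(ii)] For every $L>1$, no polynomial-time detector has a threshold below $\theta_L$, unless $\mathrm P=\mathrm{NP}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first claim in (i) follows from Lemma~\ref{lem:levelone} and Proposition~\ref{prop:rounding}. The pairs $(C,p)$ in that lemma form a compact convex set with an explicit separation oracle and the interior point $C=I$, $p_j=1/8$. Its projection on $p$ contains $Q$. If $\arb(p)$ exceeds the bound by $\eps$, then $p$ is at distance at least $\eps$ from this projection. The ellipsoid method then finds a separating vector \cite{GLS88}, which is an arbitrage.

For (ii), take $\Omega=\{0,L\}$. A vector $y$ is then an affine function of $Y=\bar y\in[0,L]$, so two factor laws match when $Y$ has the same variance under both. Fix a rational $s\in(1,L)$. Under $\alpha$, let $Y=s$ with probability $1/s$, and $Y=0$ otherwise. Under $\beta$, let
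\[
\Pr(Y=0)=\frac{s-1}{L},\qquad\Pr(Y=L)=\frac{s-1}{L(L-1)},
\]
and $Y=1$ otherwise. Both laws have mean one and variance $s-1$. With $K=1$ we get $\gamma=1-1/s-(s-1)/L$, which tends to $2\theta_L$ as $s\to\sqrt L$. Apply Proposition~\ref{prop:matching}.
\end{proof}

Part (i) is an asymptotic statement. With our constants, it improves on Lemma~\ref{lem:elementary} only when $L$ is in the millions. The next consequence of Proposition~\ref{prop:matching} requires no large values of the assets.

\begin{corollary}\label{cor:smile}
Let $\mu$ be as above, and let $K<1$ be rational with $P_\mu=\E_\mu(K-x)_+>0$. Put $\xi=\E_\mu[x\mid x<K]$. Consider markets that quote the vanilla smile of $\mu$ on every asset, together with basket puts of strike $K$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time detector has a threshold below
\[
\frac{1-K}{1-\xi}\cdot\frac{P_\mu}{2}.
\]
\end{corollary}
\begin{proof}
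By parity, puts and calls are interchangeable. Let $\mu_-$ be $\mu$ conditioned on $x<K$, and let $\ell=1/\mu(x\geq K)$. For $Y\in[0,\ell]$, the vector $y=(1-Y)\mu_-+Y\mu$ is a probability vector with mean $\xi+(1-\xi)Y$. Put $\kappa=(K-\xi)/(1-\xi)$ and $s=1+(1-\kappa)(\ell-1)\leq\ell$.

Let $Y$ have mean one, with values in $\{0,s\}$ under $\alpha$ and in $\{\kappa,\ell\}$ under $\beta$. Both variances are $s-1$, so the laws match. The put is worthless under $\beta$. Under $\alpha$ it is worth
\[
(K-\xi)(1-1/s)\geq(K-\xi)(1-\kappa)(1-1/\ell)=(1-\kappa)P_\mu ,
\]
and $1-\kappa=(1-K)/(1-\xi)$.
\end{proof}

For comparison, Jensen's inequality confines these puts to $[0,P_\mu]$. An equal mixture of the independent and comonotonic models prices all well diversified baskets near $P_\mu/2$. So the factor $(1-K)/(1-\xi)\geq1-K$ measures how close the corollary comes to the elementary threshold for such baskets. It is about $0.85$ for $K=0.7$ and a finely discretized lognormal law with $20\%$ volatility.

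\subsection{The unbounded case}\label{ss:unbounded}

Here $X=\reals^n_+$. We now want markets that are exactly arbitrage-free when a game is satisfiable, with quotes that can be written down without knowing a solution. This requires solutions whose marginal laws are known in advance.

A game is \emph{regular} if all vertices of $U$ have the same degree and all fibers of all the maps $\pi_e$ have the same size. A \emph{uniform solution} is a random labeling that satisfies every edge and in which each $a_u$ is uniform on $\Sigma_U$. In a regular game, each $b_v$ is then uniform too. For a random $v$ and independent edges $e=(u,v)$, $e'=(u',v)$ at $v$, put $W(g,g')=\E\,g(u)g'(u')$. This is a positive semidefinite form. The game is \emph{$\delta$-mixing} if $W(g,g)\leq\delta\|g\|_2^2$ whenever $g$ has mean zero for the uniform law on $U$.

The next construction is in the spirit of the fortification of \cite{Mos14}.

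\begin{lemma}\label{lem:mixing}
Fix $\delta>0$, an integer $S$ and the alphabets of a regular game. In polynomial time, we can transform the game into a regular $\delta$-mixing game with fixed alphabets and $S$ dividing $|\Sigma_V|$. The value does not increase, $|U|$ grows by a constant factor, and the existence of a uniform solution is preserved.
\end{lemma}
\begin{proof}
Let $l\geq2/\delta$ be an integer. Build a regular multigraph of constant degree on $U$ whose normalized nontrivial eigenvalues are at most $1/l$ in absolute value \cite{HLiW06}. The new left vertices are its walks $(u_1,\ldots,u_l)$, with labels in $\Sigma_U^l$. The new right vertices are the pairs $(v,j)\in V\times[l]$. Each old edge $e=(u_j,v)$ gives an edge from the walk to $(v,j)$, whose map applies $\pi_e$ to component $j$.

For fixed $j$, the vertex $u_j$ is uniform and the rest of the walk can be sampled from $u_j$ alone, so the value does not increase. Using an independent copy of a uniform solution for each $j$ gives a uniform solution.

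Let $g$ be a function of mean zero on walks, and put $g_j=\E[g\mid u_j]$. By Jensen's inequality, $W(g,g)\leq\frac1l\sum_j\|g_j\|^2$. Since $|\langle g_i,g_j\rangle|\leq\|g_i\|\|g_j\|/l$ for $i\neq j$,
\[
\sum_j\|g_j\|^2=\Big\langle g,\sum_jg_j\Big\rangle\leq\|g\|\Big(2\sum_j\|g_j\|^2\Big)^{1/2}.
\]
Hence $W(g,g)\leq(2/l)\|g\|^2$.

Finally, append to every label an element of $[S]$, which all the maps copy. This does not increase the value. In a uniform solution, we use one independent uniform element of $[S]$ for all the vertices.
\end{proof}

We now attach a market to a regular game and an integer $t\geq2$ dividing $|\Sigma_V|$. Let $k=|\Sigma_U|$. There is one asset $x_{u,a}$ for each $u\in U$ and $a\in\Sigma_U$, and $\bar x$ denotes the average of all the assets. For $e=(u,v)$ and $b\in\Sigma_V$, put
\[
\xi_e(b)=\frac1k\sum_{a:\,\pi_e(a)=b}x_{u,a}.
\]
For each vertex $v$, each sequence of edges $e_1,\ldots,e_t$ at $v$, and each map $h:\Sigma_V\to[t]$ with fibers of equal size, define two $k$-baskets
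\begin{equation}\label{eq:baskets}
A=\sum_{i=1}^t\ \sum_{b:\,h(b)=1}\xi_{e_i}(b),\qquad
B=\sum_{i=1}^t\ \sum_{b:\,h(b)=i}\xi_{e_i}(b).
\end{equation}
We write $\Av$ for the average over a random $v$, independent uniform edges at $v$, and a uniform $h$. Note that $\Av A=\Av B=\bar x$.

A uniform solution defines the model $x_{u,a}=k\,\mathbf 1[a_u=a]$. In this model $\xi_e(b)=\mathbf 1[b_v=b]$, so that
\begin{equation}\label{eq:yes}
A=t\,\mathbf 1[h(b_v)=1],\qquad B=1 .
\end{equation}
The at-the-money calls on $A$ are then worth $1-1/t$, and those on $B$ are worthless. When the game has small value, the two books instead have almost the same payoff in every state.

\begin{proposition}\label{prop:replication}
If the game is regular, $\delta$-mixing and of value at most $\delta\leq1$, then for all $x\in\reals^n_+$,
\[
\big|\Av(A-1)_+-\Av(B-1)_+\big|\leq\left(2t^{3/2}|\Sigma_V|^{-1/2}+8t^2\delta^{1/6}\right)\bar x .
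\]
\end{proposition}
\begin{proof}
Let $M(u)=\frac1k\sum_ax_{u,a}$, whose average over $u$ is $\bar x$. Fix $v$ and the edges $e_i=(u_i,v)$, and write $\xi_i=\xi_{e_i}$.

We first replace $h$ by a map with independent uniform values. Starting from such a map, change its values on a uniformly random smallest set of points so as to equalize the fibers, assigning the new values at random. By symmetry, the result has the law of $h$, and each point is changed with probability at most $\sqrt{t/|\Sigma_V|}$. So $A$ and $B$ each change by at most $\sqrt{t/|\Sigma_V|}\sum_iM(u_i)$ in mean absolute value. After averaging, this accounts for the first term of the bound.

Now let the values of $h$ be independent. For $r>0$, choose $\varphi$ within $r$ of $(\cdot-1)_+$ with $0\leq\varphi''\leq1/r$. For real $s$ and $z_1,\ldots,z_t\geq0$, adding the $z_i$ one at a time gives
\begin{equation}\label{eq:second}
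0\leq\varphi\Big(s+\sum_iz_i\Big)-\varphi(s)-\sum_i\big(\varphi(s+z_i)-\varphi(s)\big)\leq\frac1r\sum_{i<j}z_iz_j .
\end{equation}
We pass from $A$ to $B$ one label $b$ at a time, replacing the terms $z_i=\xi_i(b)\mathbf 1[h(b)=1]$ by $z_i=\xi_i(b)\mathbf 1[h(b)=i]$. The sum $s$ of the other terms is independent of $h(b)$, and each single $z_i$ has the same law before and after. By (\ref{eq:second}), the step changes $\E\varphi$ by at most $r^{-1}\sum_{i<j}\xi_i(b)\xi_j(b)$.

Put $\Gamma=\sum_{i<j}\langle\xi_i,\xi_j\rangle$, where $\langle\xi_i,\xi_j\rangle=\sum_b\xi_i(b)\xi_j(b)$. Optimizing over $r$, we get
\begin{equation}\label{eq:collision}
\big|\E_h(A-1)_+-\E_h(B-1)_+\big|\leq\inf_{r>0}\left(2r+\Gamma/r\right)\leq3\sum_{i<j}\langle\xi_i,\xi_j\rangle^{1/2}.
\end{equation}

It remains to bound $\E\langle\xi_e,\xi_{e'}\rangle^{1/2}$ for independent edges $e=(u,v)$ and $e'=(u',v)$ at a random $v$. Let each $u$ draw a label $a$ with probability proportional to $x_{u,a}$, or uniformly if $M(u)=0$. Then $\langle\xi_e,\xi_{e'}\rangle=M(u)M(u')\kappa(e,e')$, where $\kappa(e,e')$ is the probability that independent draws at $u$ and $u'$ have the same projection. We can label $v$ by picking $e'$ at random and projecting a fresh draw at $u'$. This random labeling has expected value $\E\kappa$, so $\E\kappa\leq\delta$.

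Assume $\bar x>0$, the other case being trivial. Put $g=\sqrt M$, so $\|g\|_2^2=\bar x$. Let $T=\delta^{-1/6}$ and $g_+=g\,\mathbf 1[g>T\sqrt{\bar x}]$. Then $\E g_+\leq\sqrt{\bar x}/T$, and mixing gives
\[
W(g_+,g)\leq\E g_+\,\E g+\delta\|g_+\|_2\|g\|_2\leq(1/T+\delta)\bar x .
\]
Separating the pairs where both $g(u)$ and $g(u')$ are at most $T\sqrt{\bar x}$, we obtain
\[
\E\,g(u)g(u')\sqrt{\kappa(e,e')}\leq T^2\bar x\sqrt\delta+2W(g_+,g)\leq5\delta^{1/6}\bar x .
\]
The average of (\ref{eq:collision}) is therefore at most $15\binom t2\delta^{1/6}\bar x\leq8t^2\delta^{1/6}\bar x$.
\end{proof}

From now on, given $t$, we choose $\delta$ small and $S$ a large multiple of $t$, so that after Lemma~\ref{lem:mixing} every game of value at most $\delta$ satisfies
\begin{equation}\label{eq:no}
\big|\Av(A-1)_+-\Av(B-1)_+\big|\leq\bar x/t\qquad\mbox{for all }x\in\reals^n_+ .
\end{equation}

\begin{theorem}\label{th:unbounded}
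For every $\eps>0$ there is $k$ such that, given quotes $p$ for at-the-money calls on $k$-baskets, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item[(i)] some model fits all the quotes exactly;
\item[(ii)] $\arb(p)\geq1/2-\eps$.
\end{enumerate}
Hence, unless $\mathrm P=\mathrm{NP}$, the best threshold of a polynomial-time detector on $\reals^n_+$ is exactly $1/2$.
\end{theorem}
\begin{proof}
Take $t\geq\max(2,1/\eps)$ and a graph as in (F1). Form the game whose left vertices are the edges of the graph, labeled by the six ordered pairs of distinct colors. Its right vertices are the vertices of the graph, labeled by colors, and the maps read off the color of an endpoint. This game is regular.

If the graph is 3-colorable, permuting the colors at random gives a uniform solution, as in the zero-knowledge proof of \cite{GMW91}. Otherwise the value is at most $1-\eps_1/2$. In the second case a fixed parallel power has value at most $\delta$. In the first it has a uniform solution, obtained from independent permutations in the coordinates.

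Apply Lemma~\ref{lem:mixing} and form the baskets (\ref{eq:baskets}), which are polynomial in number. Quote the calls on $A$ at $1-1/t$ and the calls on $B$ at zero. If the graph is 3-colorable, (\ref{eq:yes}) gives (i). Otherwise consider the book
\begin{equation}\label{eq:book}
\lambda^Tc(x)=\tfrac12\Av(A-1)_+-\tfrac12\Av(B-1)_+ .
\end{equation}
It has $\|\lambda\|_1=1$ and sells for $\frac12(1-1/t)$. By (\ref{eq:no}), it is super-replicated by $\bar x/(2t)$, which costs $1/(2t)$. So $\arb(p)\geq1/2-1/t$. The last claim follows from Lemma~\ref{lem:elementary}.
\end{proof}

\section{Price bounds and static hedging}

We now apply the construction of Section~\ref{ss:unbounded} to games on which semidefinite programs provably fail, and then return to the optimal values of (\ref{eq:problem}).

\subsection{Limits of semidefinite programming}

Let $\omega_1,\omega_2,\ldots$ be variables with values in finite sets, and let $\mathcal F_d$ be the span of the functions of at most $d$ of them. A \emph{pseudo-expectation of degree $d$} is a linear form $\pE$ on $\mathcal F_d$ with $\pE1=1$ and $\pE r^2\geq0$ for $r\in\mathcal F_{d/2}$. On any set of at most $d/2$ variables, it is given by a probability law. The tensor product of pseudo-expectations of degree $d$ on disjoint sets of variables is again one, since its moment matrix is a submatrix of a tensor product.

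The following lemma is the construction of \cite{Gri01,Sch08,Tul09}. We include the proof because we need the marginal laws to be exactly uniform.

\begin{lemma}\label{lem:pseudo}
For every $\delta>0$ there is a prime $q$ such that, for all large $n_0$, there is a regular game of value at most $\delta$, with $|U|=O(n_0)$ and alphabets of sizes $q^4$ and $q$, that has the following property. There are labels $a_u(\omega),b_v(\omega)$, each depending on at most $q$ coordinates of $\omega\in\mathbf F_q^{n_0}$, and a pseudo-expectation of degree $\Omega(n_0)$ under which every edge is satisfied with probability one and every $a_u$ is uniform.
\end{lemma}
\begin{proof}
Let $|U|=Dn_0$ for a constant $D$. Each $u$ independently picks distinct random variables $v(u,i)\in[n_0]$ and independent uniform shifts $s_{u,i}\in\mathbf F_q$, for $i\in\mathbf F_q$. Its labels are the polynomials $a$ of degree at most three, and the edge to $v(u,i)$ carries the map $a\mapsto a(i)+s_{u,i}$. The set $V$ consists of the variables that occur.

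Fix the labels of $V$. The probability that some label of $u$ satisfies $r$ of its edges is at most $q^4\binom qrq^{-r}\leq q^4/r!$. Taking $r=\lceil\sqrt q\rceil$ and $q$ large, the best fraction of satisfied edges at $u$ has mean at most $\delta/2$. For large $D$, Hoeffding's inequality and a union bound over the $q^{n_0}$ labelings show that the value is at most $\delta$ with probability tending to one.

The \emph{excess} of $T\subset U$ is $q|T|$ minus the number of variables that $T$ uses. The probability that some set of size $j$ has excess above $6j/5$ is at most
\[
\binom{Dn_0}{j}2^{qj}\left(\frac{2qj}{n_0}\right)^{6j/5}\leq\left(C_1(j/n_0)^{1/5}\right)^j,
\]
for a constant $C_1$ and $j\leq n_0/(2q)$. So for small $\eta>0$, we can fix a game of value at most $\delta$ in which every $T$ with $|T|\leq\eta n_0$ has excess at most $6|T|/5$. At most $12|T|/5$ of the edges leaving such a $T$ end at variables that it uses more than once.

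Let $Z_u$ be the space of $\chi\in\mathbf F_q^{n_0}$ supported on the variables of $u$ with $\sum_i\chi_{v(u,i)}a(i)=0$ for all labels $a$. Its nonzero elements have weight at least five. Put $\phi_u(\chi)=\sum_i\chi_{v(u,i)}s_{u,i}$. A \emph{derivation} of $\chi$ is an expression $\chi=\sum_u\chi_u$ with $\chi_u\in Z_u$ and at most $\eta n_0$ nonzero terms. If it has $j$ nonzero terms, then $\chi$ has weight at least $5j-12j/5\geq j$.

Let $d=\lfloor\eta n_0/2\rfloor$ and $\zeta=e^{2\pi\sqrt{-1}/q}$. A derivation of a vector of weight at most $d$ has at most $d$ nonzero terms. It is unique, since the difference of two of them is a derivation of zero. For such vectors, set $\pE\zeta^{\chi\cdot\omega}=\zeta^{\sum_u\phi_u(\chi_u)}$ if $\chi$ has a derivation, and $\pE\zeta^{\chi\cdot\omega}=0$ otherwise. On vectors of weight at most $d/2$, having a derivable difference is an equivalence relation, and the phases add. The moment matrix is thus a direct sum of positive semidefinite blocks of rank one, and $\pE$ is a pseudo-expectation of degree $d$.

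Suppose that a derivable $\chi$ is supported on the variables of $u$, and let $T$ index its nonzero terms other than $\chi_u$. Every nonzero coordinate of those terms lies at a variable used at least twice by $T\cup\{u\}$. Hence $5|T|\leq\frac{12}5(|T|+1)$, so $T$ is empty and $\chi\in Z_u$. By Fourier inversion, the variables of $u$ are uniformly distributed on the vectors $(a(i)+s_{u,i})_i$. Let $a_u(\omega)$ be the corresponding $a$, or zero if there is none, and let $b_v(\omega)=\omega_v$.
\end{proof}

\begin{theorem}\label{th:hierarchy}
For every $\eps>0$ there are $k$ and $c>0$ such that, for arbitrarily large $n$, some quotes for at-the-money calls on $k$-baskets of $n$ assets have $\arb(p)\geq1/2-\eps$ and pass level $\lfloor cn\rfloor$. This holds both on $\reals^n_+$ and on $[0,k]^n$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:mixing} to the game of Lemma~\ref{lem:pseudo}, and quote the baskets as in Theorem~\ref{th:unbounded}. Then $n=O(n_0)$, and (\ref{eq:no}) gives the bound on $\arb(p)$ for both state spaces.

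The uniform solution in Lemma~\ref{lem:mixing} was made of independent copies and one additional variable. Taking tensor products in the same way gives a pseudo-expectation of degree $d=\Omega(n)$ for the new game. Each label depends on a bounded number of variables, all edges are satisfied, and all labels are uniform. Put $x_{u,a}(\omega)=k\,\mathbf 1[a_u(\omega)=a]$ and
\[
\Lambda(f)=\pE f(x(\omega)).
\]
Each generator depends on at most $r_0$ variables, for a constant $r_0$. On these variables $\pE$ is a probability law, so (\ref{eq:yes}) shows that $\Lambda$ fits the forwards and the quotes. Let $N\leq d/(4r_0)$, and take $s$ and $r$ as in the definition of level $N$. Since $s(x(\omega))\geq0$, the function $\sqrt s\,r$ of $\omega$ lies in $\mathcal F_{d/2}$. Hence $\Lambda(sr^2)\geq0$.
\end{proof}

The same $\Lambda$ satisfies the two constraints of \cite{dA03} that involve all the assets at once. In the compact case, one multiplier there is the maximum of the sum of all assets and straddles, minus that sum. On $[0,k]^n$ these payoffs are all maximal at the same corner, so the multiplier is a sum of nonnegative functions of at most $k$ assets, and the argument above applies. In the unbounded case, the semigroup is extended by the inverse of one plus the sum of all squared payoffs. In our market $\sum_ax_{u,a}(\omega)^2$ is constant, and so is the sum over $h$ of the squared straddles whenever $e_1,\ldots,e_t$ are satisfied. We can therefore give the new generator a constant value.

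The obstruction is not specific to moment conditions. A \emph{semidefinite relaxation of size $r$} of $Q$ is a set containing $Q$ that is an affine image of an affine section of the cone of $r\times r$ positive semidefinite matrices. This includes linear relaxations such as that of \cite{dAEG06}. We use two known facts.

\begin{enumerate}
\item[(F5)] Given points of such a set and affine functions that are nonnegative on it, the matrix of values has positive semidefinite rank at most $r+1$ (see \cite{GPT13,LRS15}).
\item[(F6)] Let $f:\{0,1\}^{m_0}\to\reals_+$ not be a sum of squares of polynomials of degree at most $d/2$. The matrix $f(\omega_J)$, indexed by the $m_0$-subsets $J$ of $[n_1]$ and by $\omega\in\{0,1\}^{n_1}$, has positive semidefinite rank $\Omega\big((n_1/\log n_1)^{(d-2)/4}\big)$ as $n_1\to\infty$ \cite[Theorem 1.8]{LRS15}.
\end{enumerate}

\begin{theorem}\label{th:lmi}
For every $\eps\in(0,1/2)$ there is $k$ with the following property. Let $Q_n$ be the set $Q$ for the at-the-money calls on all $k$-baskets of $n$ nonnegative assets. Any semidefinite relaxations of $Q_n$ on which $\arb\leq1/2-\eps$ have sizes that grow faster than every polynomial in $n$.
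\end{theorem}
\begin{proof}
Fix $t\geq4/\eps$, and take a market from the proof of Theorem~\ref{th:hierarchy} whose pseudo-expectation has a large degree $d$. The book (\ref{eq:book}) has $H(\lambda)\leq\eps/8$ and sells for at least $1/2-\eps/8$.

We first turn each assignment of the variables into a model. Let $l\geq4k/\eps^2$ be a multiple of $k$, independent of $d$. Take $l$ independent copies of the variables and encode them in binary as $\omega\in\{0,1\}^{m_0}$. The tensor product induces a pseudo-expectation of degree $d$ on the bits. Each asset has a vector of $l$ values in $\{0,k\}$. Change as few of them as possible, by a fixed rule, so that their average is one. The result is a function of $r_1$ bits, where $r_1$ does not depend on $d$.

Each $\omega$ now defines a model with $l$ equally likely states, with prices $p(\omega)$. On the bits of one basket, $\pE$ is a probability law, and the expected average correction to each asset is at most $\sqrt{k/l}\leq\eps/2$. So $\pE p(\omega)$ is within $\eps/2$ of the quotes. Put
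\[
f(\omega)=\tfrac12-\tfrac78\eps-\lambda^Tp(\omega).
\]
Then $f\geq0$ because $\lambda^Tp(\omega)\leq\eps/8$, while $\pE f\leq-\eps/4$. Thus $f$ satisfies the hypothesis of (F6).

Now take $n_1$ bits. Create one asset for each $r_1$-tuple of positions and each function from $\{0,1\}^{r_1}$ to the vectors of $\{0,k\}^l$ with average one. This uses $O(n_1^{r_1})$ assets, so we can take $n_1=\Omega(n^{1/r_1})$ and set the remaining assets to one. Each $\omega\in\{0,1\}^{n_1}$ gives a point of $Q_n$. Each $m_0$-subset $J$ gives a copy of the small market, and a book $\lambda^J$ with $\|\lambda^J\|_1\leq1$ and $H(\lambda^J)\leq\eps/8$.

The affine function $\frac12-\frac78\eps-(\lambda^J)^Tp$ is nonnegative on the relaxation, and its value at the point given by $\omega$ is $f(\omega_J)$. By (F5) and (F6), the size is $\Omega\big((n_1/\log n_1)^{(d-2)/4}\big)$. Since $d$ is arbitrary and $r_1$ is fixed, the result follows.
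\end{proof}

\subsection{Static hedging portfolios}

We finally assume that the market is known to be arbitrage-free, and ask for the price bounds in (\ref{eq:problem}). The target is the vanilla call $(x_0-1)_+$ on one additional asset with forward price one. Its elementary bounds are $0$ and $1$.

\begin{theorem}\label{th:bounds}
Fix $\eps\in(0,1)$. Consider markets of nonnegative assets, with calls on baskets whose size depends only on $\eps$, given together with a two-state model that fits all the quotes.
\begin{enumerate}
\item[(i)] It is NP-hard to distinguish whether the upper bound on the target is $1$ or at most $\eps$.
\item[(ii)] It is NP-hard to distinguish whether the lower bound on the target is $0$ or at least $1-\eps$.
\end{enumerate}
In both cases, the second alternative is certified by a static hedge with option notional three. There are also such markets, with $n$ arbitrarily large, in which the second alternative holds but level $\Omega(n)$ allows a target price of at least $1-\eps$ in case (i), and of $0$ in case (ii).
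\end{theorem}
\begin{proof}
Take $t\geq2/\eps$ and the baskets of Theorem~\ref{th:unbounded}. Let $Y$ equal $t$ with probability $1/t$, and zero otherwise.

For (i), quote the at-the-money calls on $A$ at $1-1/t$. Quote the calls of strike $1/2$ on $\frac12(B+x_0)$ at $1/2$, which means by parity that $(1-B-x_0)_+$ has price zero. The model with $x_0=1$ and all other assets equal to $Y$ fits these quotes. If the game has a uniform solution, its model (\ref{eq:yes}) also fits them, whatever the law of $x_0$ with mean one. The upper bound is then $1$.

If the game has small value, we use the inequality $(1-x_0)_++(1-B)_+\leq1+(1-B-x_0)_+$, valid for $x_0,B\geq0$. Since $\Av A=\Av B$, the bound (\ref{eq:no}) also holds for puts. Therefore
\[
(1-x_0)_+\leq1+\Av(1-B-x_0)_+-\Av(1-A)_++\bar x/t .
\]
The right-hand side costs $2/t$. By parity, the target call is super-replicated at the same cost.

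For (ii), quote the at-the-money calls on $B$ at zero, and those on $\frac12(A+x_0)$ at $\frac12(1-1/t)$. The model with $x_0=Y$ and all other assets equal to one fits these quotes. If the game has a uniform solution, its model with $x_0=1$ fits them too, and the lower bound is $0$. If the game has small value, then $(A+x_0-2)_+\leq(A-1)_++(x_0-1)_+$ and (\ref{eq:no}) give
\[
(x_0-1)_+\geq2\Av\left(\frac{A+x_0}2-1\right)_+-\Av(B-1)_+-\bar x/t .
\]
The right-hand side is worth $1-2/t$. Both hedges have option notional three.

For the last claim, use the game and the form $\Lambda$ of Theorem~\ref{th:hierarchy}. In case (i), let $x_0=Y$ be a function of one new independent variable. In case (ii), let $x_0=1$.
\end{proof}

A half-spread $s$ on every quoted option changes the value of these hedges by at most $3s$. The hedges that an efficient method fails to find are therefore robust to transaction costs.

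\end{document}
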